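\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

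\title{Unconditional Lower Bounds for Computing\\
Laplacians and Jacobians of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation evaluates the gradient of a neural network at a constant
multiple of the cost of a forward pass. Score matching, continuous normalizing
flows and neural PDE solvers also need a Laplacian or a divergence. Whether
these can be obtained at constant overhead has remained open, since earlier
negative results either restrict the algorithm or depend on the unknown
complexity of matrix multiplication. We prove that they cannot, without any
hardness assumption. We construct a network with $d$ inputs and size $O(d)$
whose Laplacian requires $\Omega(d\log d)$ multiplications, divisions or square
roots, even when linear operations, comparisons and exponentials are free. More
generally, constant-coefficient differential operators of a fixed order have
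bounded overhead if and only if they differentiate along a bounded number of
directions. We also give an architecture with $O(d^2)$ weights whose $d\times d$
Jacobian requires $\Omega(d^2\log d)$ operations. The proofs isolate the
shortest paths of a sparse network inside its Jacobian, and show that the
incidence matrix of these paths has a superexponentially large minor.
\end{abstract}

\section{Introduction}

If a function of $d$ variables can be evaluated in $N$ arithmetic operations,
then all of its first partial derivatives can be evaluated in $O(N)$ operations
\citep{baur1983}. This is the \emph{cheap gradient principle}
\citep{griewank2008}. Its constant does not depend on $d$, which is why gradient
methods remain affordable for very large models.

Many learning problems involve more than a gradient. The score matching
objective contains the Laplacian of a log-density \citep{hyvarinen2005}.
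Laplacians also appear in the residuals of physics-informed networks
\citep{raissi2019} and in the local energy of neural wave functions
\citep{pfau2020}. The likelihood of a continuous normalizing flow is computed
from the divergence of its velocity field \citep{chen2018}. Automatic
differentiation obtains these quantities with one pass per coordinate, at a
total cost of $O(dN)$. To avoid the factor $d$, practitioners accept noisy
estimates \citep{grathwohl2019} or constrain the architecture
\citep{chen2019cheap}.

It has not been shown that any such compromise is needed. A Laplacian is a
single number, so the size of the output is no obstacle. Nor can we reason from
the need for $d$ separate passes. The same reasoning would predict that
gradients are expensive, and backpropagation defeats it by looking inside the
network. We therefore study the following problem.

\begin{question}
Can the Laplacian of every neural network be computed within a constant
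factor of the cost of evaluating the network?
\end{question}

We show that the answer is no. The overhead must grow at least logarithmically
with the dimension, for algorithms of any depth that use arbitrary real
constants and are tailored to the network at hand. We then determine which
constant-coefficient operators of a given order do have bounded overhead.

\section{Overview of Results}

We first describe the operators under consideration.

\begin{definition}[Operators and their directions]\label{def:operator}
A polynomial $P\in\R[\xi_1,\dots,\xi_d]$ of degree $k$ defines a differential
operator $P(\partial)=P(\partial_1,\dots,\partial_d)$ of order $k$. Its
\emph{number of directions} is
\[
r(P):=\dim\spn\{\nabla P(\xi):\xi\in\R^d\}.
\]
\end{definition}

If $v_1,\dots,v_r$ is a basis of this span, then $P$ is a polynomial in the
linear forms $v_i\cdot\xi$. Hence $P(\partial)$ is a polynomial in the $r$
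directional derivatives $\partial_{v_i}$. For instance,
$f\mapsto v^\top(\nabla^2f)v$ has one direction, while the Laplacian
$\Delta=\sum_i\partial_i^2$ has $d$. Forward-mode differentiation is cheap when
the order and the number of directions are bounded. We prove a converse that
applies to all algorithms in our model.

\begin{theorem*}[Informal]
For every operator of a fixed order with $r$ directions, there is a network on
which evaluating the operator costs $\Omega(\log r)$ times as much as evaluating
the network. In particular, there is a network of size $O(d)$ whose Laplacian
costs $\Omega(d\log d)$.
\end{theorem*}

The bound for the Laplacian extends to divergences, Hessian diagonals, Jacobian
determinants and Jacobian norms. It also extends to full Jacobians and Hessians
with respect to the input, even after $O(d^2)$ operations are allowed for
writing down the answer.

The argument counts solutions of polynomial equations. A system whose equations
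can be evaluated with $s$ multiplications has at most $2^s$ nondegenerate
solutions \citep{strassen1973}. Each entry of the Jacobian of a network is a sum
over paths, and a suitable scaling of the weights leaves only the shortest path.
The resulting equations are monomial, so their solutions are counted by a
determinant. Our main task is to build a graph with $O(n)$ edges for which this
determinant is $n^{\Omega(n)}$.

\paragraph{Organization of the paper}
Section~\ref{sec:prior} reviews earlier work, and Section~\ref{sec:notation}
fixes the model of computation. The theorems are stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, with two arguments
deferred to the Appendix. Section~\ref{sec:applications} derives further
consequences.

\section{Prior Work}\label{sec:prior}

Several methods reduce the cost of differential operators in practice.
\citet{li2024} propagate the Laplacian in a single forward computation, which
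still carries a $d$-dimensional gradient at each unit in the worst case.
\citet{chen2019cheap} design special architectures whose Jacobian diagonal is
cheap. Stochastic estimators \citep{hutchinson1990,grathwohl2019,shi2024} apply
to any architecture but introduce variance. There are lower bounds for trace
estimation from matrix-vector products \citep{meyer2021}. These treat the
Hessian as a black box, so they do not constrain an algorithm that knows the
network.

On the side of complexity theory, \citet{kakade2018} extend the cheap gradient
principle to subgradients of a class of nonsmooth programs. \citet{naumann2008}
proves that finding an optimal way to accumulate a Jacobian is NP-complete. This
concerns the search for a good algorithm, and gives no superlinear bound on the
cost of the best one. Whether the theorem of Baur and Strassen has an analogue
for second derivatives is a known problem in algebraic complexity; see the
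surveys of \citet{shpilka2010} and \citet{chen2011}. The mixed derivatives of
$x^\top ABy$ in $x$ and $y$ are the entries of $AB$, so such an analogue would
multiply $d\times d$ matrices in $O(d^2)$ operations. \citet{bolte2023} likewise
relate the cost of several directional derivatives to matrix multiplication.

The closest result to ours is due to \citet{martens2012}. They reduce matrix
multiplication to computing the diagonal of a Hessian. With the bounds of
\citet{razshpilka2003}, this rules out constant overhead for circuits of bounded
depth. The bound of \citet{raz2003} on matrix multiplication has similar
consequences for circuits with bounded coefficients. Our results need neither
restriction. They do not pass through matrix multiplication, and they would
remain true if matrices could be multiplied in $O(d^2)$ operations.

We use several established tools. The degree bound is due to
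\citet{strassen1973}, and its application to a single polynomial through the
gradient is due to \citet{baur1983}. Lower bounds from determinants and spectra
go back to \citet{morgenstern1973} and \citet{chazelle1998}, and the use of two
traces to control the spectrum to \citet{chazelle2001}. Our graph is related to
the layered graphs with randomized edge lengths of \citet{bodwin2023}, which
\citet{bodwin2024} analyze with the trace bound in order to study discrepancy.
Those applications can tolerate logarithmic losses. Ours cannot, because a
logarithmic loss in the number of large singular values would cancel the whole
result.

\section{Notation and Definitions}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. The letters $c$
and $C$ denote positive absolute constants whose values may change between
occurrences.

\begin{definition}[Network]
A network is a directed acyclic graph in which every non-input node forms an
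affine function of its predecessors and applies either the identity or the
square activation $t\mapsto t^2$. Its size is the number of edges plus the
number of non-input nodes. For a polynomial map $F$, we let $\size(F)$ be the
least size of a network computing $F$ at designated non-input nodes.
\end{definition}

Since $4ab=(a+b)^2-(a-b)^2$, multiplying two values adds $O(1)$ to the size.
Thus $\size(F)$ agrees, up to a constant factor, with the usual size of a
division-free arithmetic circuit. The algorithm that differentiates the network
is allowed much more.

\begin{definition}[Program]\label{def:program}
A program is a finite decision tree on real inputs. Each step does one of the
following with the inputs and the values computed so far:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item form an affine combination with arbitrary real coefficients;
\item apply $\exp$, $\sin$ or $\cos$;
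\item branch according to whether a value is negative, zero or positive;
\item multiply two values, divide two values, or take a square root.
\end{enumerate}
Each leaf returns a list of values. The cost of the program is the largest
number of steps of type (iv) on a path from the root to a leaf. We let
$\cost(F)$ be the least cost of a program that returns $F(x)$ for every $x$ in
some set of positive Lebesgue measure.
\end{definition}

Clearly $\cost(F)\le\size(F)$. Programs can evaluate ReLU, max-pooling, $\tanh$,
sigmoid, softmax and layer normalization. Since the program is chosen after $F$,
any preprocessing of the network is free.

\begin{definition}[Overhead]
The overhead of the operator $P(\partial)$ is
\[
\kappa(P):=\sup_{f\in\R[x_1,\dots,x_d]}\frac{\cost(P(\partial)f)}{\size(f)}.
\]
\end{definition}

The denominator counts every operation, while the numerator counts only some of
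them. A lower bound on $\kappa$ therefore also holds when all operations are
counted on both sides.

\begin{definition}[Solution count]\label{def:nu}
A zero of a polynomial map $\CC^m\to\CC^m$ is \emph{nondegenerate} if the
Jacobian of the map is invertible there. For a polynomial map
$F:\CC^a\to\CC^b$, we let $\nu(F)$ be the largest number of nondegenerate zeros
of $\beta\circ F\circ\alpha$, over all $m$ and all affine maps
$\alpha:\CC^m\to\CC^a$ and $\beta:\CC^b\to\CC^m$.
\end{definition}

This number is finite by B\'ezout's inequality. Real polynomial maps are
extended to complex arguments when we evaluate $\nu$.

\section{Main Result}\label{sec:main}

\begin{theorem}[Main Theorem]\label{thm:laplacian}
For every sufficiently large $d$, there is a polynomial $f:\R^d\to\R$ such that
\[
\size(f)\le Cd\qquad\text{and}\qquad\cost(\Delta f)\ge c\,d\log d .
\]
\end{theorem}

The network is explicit. It is a locally connected linear network on a
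two-dimensional grid, with filters of size $2\times2$, in which every edge is
gated by an input coordinate. The same construction gives a classification of
operators.

\begin{theorem}[Operators with bounded overhead]\label{thm:classification}
For every $k\ge2$ there is an $r_0(k)$ with the following property. Every
polynomial $P$ of degree at most $k$, in any number of variables, satisfies
$\kappa(P)\le\big(C(r(P)+1)\big)^k$. If $r(P)\ge r_0(k)$, then also
\[
\kappa(P)\ge\frac{c}{k}\log r(P).
\]
Hence a family of operators of order at most $k$ has bounded overhead if and
only if its number of directions is bounded.
\end{theorem}

For a full Jacobian or Hessian, the natural target is $O(N+d^2)$ operations,
because the output has $d^2$ entries. This target is also out of reach. As in
the reduction from matrix multiplication, the algorithm now receives both the
input $x$ and the weights $w$, and differentiates with respect to $x$.

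\begin{theorem}[Full Jacobians and Hessians]\label{thm:jacobian}
For every sufficiently large $d$, there is a layered architecture with at most
$d$ inputs, at most $d$ outputs and at most $5d^2$ edges that has the following
property. Let $F(x;w)$ be the map it computes with edge weights $w$, zero biases,
and identity, ReLU or $\tanh$ activations. Every program that takes $(x,w)$ and
returns $\partial_xF(x;w)$ wherever it exists has cost at least $c\,d^2\log d$.
The same holds for the Hessian of $z^\top F(x;w)$ with respect to $(x,z)$.
\end{theorem}

Finally, a version of Theorem~\ref{thm:laplacian} holds when only $O(\log d)$
bits of the answer are required. Here we use \emph{algebraic computation trees}.
These have real constants and the operations $+,-,\times,\div,\sqrt{\cdot}$ and
sign tests, and every operation counts toward the depth.

\begin{theorem}[Approximate Laplacians]\label{thm:approximate}
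For every sufficiently large $d$, there are a polynomial $f$ with
$\size(f)\le Cd$ and a compact set $\mathcal T\subset[-1,1]^d$ on which
$|\Delta f|\le d$, such that every algebraic computation tree that approximates
$\Delta f$ within $1/2$ on $\mathcal T$ has depth at least $c\,d\log d$.
\end{theorem}

Some comments on the scope of these statements follow.

\begin{remark}
Definition~\ref{def:program} asks for correctness only on a set of positive
measure. By Fubini's theorem, Theorems~\ref{thm:laplacian}
and~\ref{thm:classification} therefore cover randomized programs that return the
exact answer with positive probability on each input. They do not constrain
unbiased estimators such as Hutchinson's.
\end{remark}

\begin{remark}
The bounds are asymptotic. Our constant $c$ is very small, so they do not
predict running times at practical sizes. They also leave a gap between $\log d$
and the standard upper bound of $O(d)$ on the overhead of the Laplacian.
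\end{remark}

\begin{remark}
Logarithms are not among the operations of Definition~\ref{def:program}, and our
proof does not cover them. The network in Theorem~\ref{thm:approximate} has
rational weights of very different magnitudes, each with $O(d)$ bits. In
Theorem~\ref{thm:jacobian}, $d$ counts the differentiated variables and not the
weights. We make no claim about a budget that is quadratic in the number of
weights.
\end{remark}

\section{Proof of Main Result}\label{sec:proof}

It helps to start with a comparison. The equations $y_1^\ell=\dots=y_n^\ell=1$
have $\ell^n$ solutions, so computing the $n$ powers takes $n\log\ell$
multiplications. The same conclusion holds for any $n$ monomials whose matrix of
exponents has determinant $\ell^{\Omega(n)}$. A network of size $O(n)$ cannot
output such monomials when $\ell$ is large, and by the cheap gradient principle
neither can its gradient. They can nevertheless occur in its Jacobian. Each
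entry of the Jacobian selects the paths between one input and one output, and
paths selected by different entries can share the same edges.

Section~\ref{sec:counting} develops the counting argument.
Section~\ref{sec:graph} builds a sparse graph with suitable shortest paths. The
remaining subsections place these paths inside a Laplacian, a Jacobian and a
general operator. Theorem~\ref{thm:approximate} is proved in
Appendix~\ref{app:approximate}.

\subsection{Bounding Cost by Counting Solutions}\label{sec:counting}

\begin{lemma}[Degree bound]\label{lem:degree}
Every real polynomial map $F$ satisfies $\nu(F)\le2^{\cost(F)}$. Every real
polynomial $G$ satisfies $\nu(\nabla G)\le2^{3\cost(G)}$.
\end{lemma}

For arithmetic circuits, this is the bound of \citet{strassen1973} and
\citet{baur1983}. Appendix~\ref{app:degree} proves it for our more general
programs. The benefit of working with $\nu$ is that it behaves well under
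limits.

\begin{lemma}[Properties of the solution count]\label{lem:nu}
Let $F$ and $F'$ be polynomial maps, and let $G$ be a polynomial.
\begin{enumerate}[itemsep=0pt]
\item If $F'$ is a coefficientwise limit of maps $\beta_t\circ F\circ\alpha_t$
with $\alpha_t,\beta_t$ affine, then $\nu(F')\le\nu(F)$.
\item The map $(x,x')\mapsto(F(x),F'(x'))$ has solution count at least
$\nu(F)\nu(F')$.
\item Set some variables of $G$ to zero. Let $G'$ be the highest or the lowest
nonconstant homogeneous part of the result. Then
$\nu(\nabla G')\le\nu(\nabla G)$.
\item If $A\in\{0,1\}^{m\times m}$ is nonsingular, then the monomial map
$y\mapsto y^A:=\big(\prod_jy_j^{A_{ij}}\big)_{i\in[m]}$ has solution count at
least $|\det A|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, choose $\alpha,\beta$ that attain $\nu(F')$. The maps
$\beta\circ\beta_t\circ F\circ\alpha_t\circ\alpha$ have bounded degree and
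converge to $\beta\circ F'\circ\alpha$. By the implicit function theorem, each
nondegenerate zero of the limit persists under a small change of the
coefficients. Distinct zeros remain distinct.

For part 2, take the product of two systems that attain $\nu(F)$ and $\nu(F')$.
Its Jacobian is block diagonal.

For part 3, let $G_0$ be the restricted polynomial and let $e=\deg G'$. The map
$\nabla G_0$ consists of some coordinates of $\nabla G$, restricted to a
subspace. Moreover $t^{1-e}(\nabla G_0)(tu)\to\nabla G'(u)$, as $t\to\infty$ for
the highest part and as $t\to0$ for the lowest. Now apply part 1.

For part 4, consider the points $y=\exp(2\pi\mathrm{i}A^{-1}b)$ with $b\in\Z^m$,
where $\exp$ acts coordinatewise. They satisfy $y^A=\mathbf 1$. Two vectors $b$
give the same point exactly when they agree modulo $A\Z^m$, so there are
$|\det A|$ such points. At each of them the Jacobian is $A\diag(y)^{-1}$, which
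is invertible.
\end{proof}

\subsection{Constructing Shortest Paths with a Large Determinant}
\label{sec:graph}

Fix an integer $q\ge2$, and put
\[
\ell=q^2,\qquad n=\ell^3=q^6 .
\]
The \emph{grid graph} has vertices $(j,p)$, where $j\in\{0,\dots,\ell\}$ is the
layer and $p\in[2\ell]^2$ is the position. For each $b\in\{0,1\}^2$, it has an
edge from $(j-1,p)$ to $(j,p+b)$ whenever both are vertices. There are at most
$16n$ edges, and exactly $4n$ vertices outside layer $0$.

Choose thresholds $\lambda_1,\dots,\lambda_\ell\in[q]$, and give the edge above
the length $\lambda_j(b_1+b_2)$. A \emph{route} is specified by a starting
position $p\in[\ell]^2$ and a slope $\theta\in[q]^2$. It starts at $(0,p)$, and
enters layer $j$ by the step
\[
b=\big(\mathbf 1[\lambda_j\le\theta_1],\ \mathbf 1[\lambda_j\le\theta_2]\big).
\]
Each coordinate increases at most $\ell$ times, so the route stays in the grid
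and reaches layer $\ell$. There are $\ell^2q^2=n$ pairs $(p,\theta)$. We list
their routes as $\pi_1,\dots,\pi_n$, allowing repetitions.

\begin{lemma}[Routes are unique shortest paths]\label{lem:shortest}
For any thresholds, every path $\pi\ne\pi_i$ with the same endpoints as $\pi_i$
satisfies $\len(\pi)\ge\len(\pi_i)+1$.
\end{lemma}

\begin{proof}
A path with a given start is determined by the sets $S_1,S_2\subseteq[\ell]$ of
layers at which its two coordinates increase. Its endpoint fixes $|S_1|$ and
$|S_2|$, and its length is $\sum_{j\in S_1}\lambda_j+\sum_{j\in S_2}\lambda_j$.
The route has $S_a=\{j:\lambda_j\le\theta_a\}$. Any other set of the same
cardinality replaces some thresholds that are at most $\theta_a$ by thresholds
that are at least $\theta_a+1$.
\end{proof}

Let $B\in\{0,1\}^{n\times4n}$ be the incidence matrix between the routes and the
vertices outside layer $0$. Every row has $\ell$ ones, so
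\begin{equation}\label{eq:first-trace}
\tr(BB^\top)=n\ell .
\end{equation}
The next lemma says that two routes that meet usually separate soon afterwards.

\begin{lemma}[Small overlaps]\label{lem:overlap}
There are thresholds for which $\tr\big((BB^\top)^2\big)\le17\,n\ell^2$.
\end{lemma}

\begin{proof}
Choose the thresholds independently and uniformly from $[q]$. Write
$|\pi\cap\pi'|$ for the number of layers in $[\ell]$ at which two routes meet.
Then
\[
\tr\big((BB^\top)^2\big)=\sum_{i,i'}|\pi_i\cap\pi_{i'}|^2 .
\]
Fix a route $\pi$ with parameters $(p,\theta)$. Fix also a slope $\theta'$, and
let $\rho=\|\theta-\theta'\|_\infty$. Consider
\[
X(\theta'):=\sum_{p'\in[\ell]^2}|\pi\cap\pi_{(p',\theta')}|^2 .
\]
This counts the triples $(p',j,j')$ for which the two routes meet at both layer
$j$ and layer $j'$. Routes of slope $\theta'$ are translates of each other, so
for each pair $(j,j')$ there is at most one such $p'$. In particular,
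$X(\theta)\le\ell^2$.

Now let $\rho\ge1$, and choose a coordinate $a$ with
$|\theta_a-\theta_a'|=\rho$. Between layers $j$ and $j'$, the displacements of
the two routes in coordinate $a$ differ by the number of intervening thresholds
that lie in
\[
\big(\min(\theta_a,\theta_a'),\ \max(\theta_a,\theta_a')\big].
\]
If the routes meet at both layers, this number is zero. The interval contains
$\rho$ elements of $[q]$, and there are $|j-j'|$ intervening thresholds.
Therefore
\[
\E X(\theta')\le\sum_{j,j'\in[\ell]}\Big(1-\frac\rho q\Big)^{|j-j'|}
\le\frac{2\ell q}{\rho}.
\]
At most $8\rho$ slopes lie at distance $\rho$ from $\theta$, so
\begin{equation}\label{eq:slopes}
\E\sum_{\theta'}X(\theta')
\le\ell^2+\sum_{\rho=1}^{q-1}8\rho\cdot\frac{2\ell q}{\rho}
\le\ell^2+16\ell q^2=17\ell^2 .
\end{equation}
Sum over the $n$ routes, and fix thresholds for which the total is at most its
expectation.
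\end{proof}

Inequality~\eqref{eq:slopes} explains why positions are two-dimensional. With
one-dimensional slopes, the factor $8\rho$ would be a constant and the sum over
$\rho$ would lose a logarithm. From now on we use the thresholds given by
Lemma~\ref{lem:overlap}.

\begin{lemma}[A large minor]\label{lem:minor}
The matrix $B$ has a nonsingular square submatrix $A=B_{R,S}$ such that
$D:=|\det A|$ satisfies
\[
\log D\ge\frac{n\log n}{408}-3n .
\]
In particular, $\log D\ge c\,n\log n$ for sufficiently large $q$.
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_n\ge0$ be the eigenvalues of $BB^\top$, and let $m$ of them
be at least $\ell/2$. By \eqref{eq:first-trace}, these $m$ eigenvalues sum to at
least $n\ell/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:overlap} give
$(n\ell/2)^2\le m\cdot17n\ell^2$. Hence $m\ge n/68$.

The sum of the principal $m\times m$ minors of $BB^\top$ is the $m$-th
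elementary symmetric function of its eigenvalues. By the Cauchy--Binet formula,
\[
\sum_{|R|=|S|=m}(\det B_{R,S})^2
=\sum_{|R|=m}\det(BB^\top)_{R,R}
=\sum_{|I|=m}\prod_{i\in I}\mu_i\ \ge\ (\ell/2)^m .
\]
The first sum has at most $2^n\cdot2^{4n}$ terms. For its largest term,
\[
\log D\ge\frac12\Big(\frac n{68}\log\frac\ell2-5n\Big).
\]
The claim follows because $\ell=n^{1/3}$.
\end{proof}

\subsection{Embedding the Paths in a Laplacian}

We extend the grid graph to a \emph{gadget}. For each $i\in[n]$, add a source
$i$ with one edge to the start of $\pi_i$, and a sink $i$ with one edge from the
end of $\pi_i$. We call these $2n$ edges \emph{terminal}. The gadget has at most
$18n$ edges. Attach a variable $w_e$ to each edge, and define the $n\times n$
matrix
\[
M_{i'i}(w):=\sum_{\substack{\text{paths from}\\
\text{source }i\text{ to sink }i'}}\ \prod_{e\in\text{path}}w_e .
\]

\begin{lemma}[Gadget Lemma]\label{lem:gadget}
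The matrix $M$ has the following properties.
\begin{enumerate}[itemsep=0pt]
\item Its entries are homogeneous of degree $\ell+2$, and have degree at most
one in each variable.
\item The map $(z,w)\mapsto M(w)z$ has size $O(n)$.
\item $\nu(\diag M)\ge D$ and $\nu(\nabla\tr M)\ge D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every path from a source to a sink has $\ell+2$ distinct edges, which proves
part 1. For part 2, put the value $z_i$ at source $i$, and compute
$h_v=\sum_{e=(u,v)}w_eh_u$ at every other vertex in order. This uses one product
per edge, and the values at the sinks are $M(w)z$.

For part 3, let $R$ and $S$ be the sets of routes and vertices from
Lemma~\ref{lem:minor}. Introduce a variable $y_v$ for each $v\in S$, and put
$y_v=1$ for the other vertices. For $t>0$, define an affine map $y\mapsto w^t(y)$
by
\begin{equation}\label{eq:substitution}
w^t_e(y)=
\begin{cases}
t^{\len(e)}\,y_v&\text{if }e=(u,v)\text{ is an edge of the grid graph},\\
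1&\text{if }e\text{ is terminal}.
\end{cases}
\end{equation}
A grid path $\pi$ then contributes $t^{\len(\pi)}$ times the product of $y_v$
over its vertices outside layer $0$. By Lemma~\ref{lem:shortest},
\begin{equation}\label{eq:limit}
\lim_{t\to0}\ \Big(t^{-\len(\pi_i)}M_{ii}\big(w^t(y)\big)\Big)_{i\in R}=y^A .
\end{equation}
Parts 1 and 4 of Lemma~\ref{lem:nu} give $\nu(\diag M)\ge D$.

Finally, let $e_i$ be the edge leaving source $i$. It lies on every path counted
by $M_{ii}$, and on no path counted by another diagonal entry. Hence
$\partial\tr M/\partial w_{e_i}=M_{ii}$ whenever $w_{e_i}=1$. So we may replace
$M_{ii}$ in \eqref{eq:limit} by this coordinate of $\nabla\tr M$, and
$\nu(\nabla\tr M)\ge D$ follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplacian}]
Let $n$ be the largest sixth power with $19n\le d$. Consecutive sixth powers
differ by a factor of at most $64$, so $n=\Theta(d)$. Use $n$ input coordinates
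as a vector $z$, and at most $18n$ others as the variables $w$. Define
\[
f(z,w):=\tfrac12\,z^\top M(w)\,z .
\]
By Lemma~\ref{lem:gadget}, $\size(f)=O(d)$ and $\partial^2f/\partial w_e^2=0$
for every edge $e$. Therefore $\Delta f=\tr M(w)$. Lemmas~\ref{lem:degree},
\ref{lem:gadget} and~\ref{lem:minor} now give
\[
\cost(\Delta f)\ge\tfrac13\log\nu(\nabla\tr M)\ge\tfrac13\log D
\ge c\,d\log d . \qedhere
\]
\end{proof}

The thresholds affect this network only through the points at which the sinks
are attached. They can be found deterministically in polynomial time, by
applying the method of conditional expectations to the proof of
Lemma~\ref{lem:overlap}.

\subsection{Packing Many Gadgets into One Jacobian}

A gadget has $n^2$ Jacobian entries, but we have used only $n$ of them. To beat
the size of the output, we place $n$ gadgets along different diagonals of one
Jacobian. We separate them with a quadratic scaling of the kind used by
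\citet{strassen1987}.

\begin{proof}[Proof of Theorem~\ref{thm:jacobian}]
Let $n$ be the largest sixth power with $2n\le d$. Take $n$ copies of the gadget
with disjoint sets of weights, and call their matrices
$M^{(1)},\dots,M^{(n)}$. In copy $g$, identify source $i$ with input $i$ and
sink $i$ with output $i+g$. The resulting architecture has $n$ inputs, fewer
than $2n$ outputs, and at most $18n^2\le5d^2$ edges. With identity activations,
its Jacobian is
\[
J_{o,i}(w)=\sum_{g\in[n]:\ o-g\in[n]}M^{(g)}_{o-g,\,i}.
\]
The ReLU network has the same Jacobian when all coordinates of $x$ and $w$ are
positive. So does the $\tanh$ network when $x=0$. In each case, fixing $x$ turns
a program as in the theorem into one that computes $J$ on an open set of
weights. It remains to bound $\cost(J)$.

In copy $g$, multiply the weight of the edge leaving input $i$ by $t^{2gi}$, and
the weight of the edge entering output $o$ by $t^{g^2-2go}$. For each $t>0$ this
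is a linear substitution $\alpha_t$. Since
$g^2-2go+2gi+(o-i)^2=(g-o+i)^2$, we get
\[
t^{(o-i)^2}J_{o,i}(\alpha_tw)=\sum_gt^{(g-o+i)^2}M^{(g)}_{o-g,\,i}
\ \longrightarrow\ M^{(o-i)}_{ii}\qquad(t\to0)
\]
whenever $o-i\in[n]$. These limits are the diagonals of all $n$ copies, which
depend on disjoint sets of variables. By parts 1 and 2 of Lemma~\ref{lem:nu} and
by Lemma~\ref{lem:gadget}, $\nu(J)\ge D^n$. Lemmas~\ref{lem:degree}
and~\ref{lem:minor} give
\[
\cost(J)\ge n\log D\ge c\,d^2\log d .
\]
The Hessian of $z^\top F(x;w)$ with respect to $(x,z)$ contains $\partial_xF$ as
a block, so the same bound applies to it.
\end{proof}

\subsection{Extending the Bound to General Operators}

The identity $P(\partial)(e^{\xi\cdot x}g)=e^{\xi\cdot x}P(\xi+\partial)g$ gives
access to the second-order operator with coefficient matrix $\nabla^2P(\xi)$. We
first check that this matrix can be made to have large rank.

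\begin{lemma}[Many directions force a large Hessian]\label{lem:rank}
Let $\deg P\le k$ and $h=\max_{\xi\in\R^d}\rank\nabla^2P(\xi)$. Then
$r(P)\le(h+1)^{k-1}$.
\end{lemma}

\begin{proof}
Let $\xi_0$ attain the maximum, and let $W$ be an $h$-dimensional complement to
the kernel of $\nabla^2P(\xi_0)$. The map $\nabla P$ has constant rank $h$ near
$\xi_0$. By the constant rank theorem, it sends a neighborhood of $\xi_0$ onto
an $h$-dimensional manifold, and its restriction to $\xi_0+W$ is a local
diffeomorphism onto that manifold. Hence $\nabla P(U)\subseteq\nabla P(\xi_0+W)$
for some open set $U\ni\xi_0$.

A linear functional that vanishes on $\nabla P(U)$ vanishes on all of
$\nabla P(\R^d)$, because $\nabla P$ is polynomial. So $\nabla P(\xi_0+W)$ spans
a space of dimension $r(P)$. On the other hand, the restriction of $\nabla P$ to
$\xi_0+W$ is a vector polynomial of degree at most $k-1$ in $h$ variables. Its
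values lie in the span of its coefficient vectors, and there are at most
$(h+1)^{k-1}$ of these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Write $r=r(P)$. Forward-mode differentiation gives
$\size(\partial_vf)\le C\size(f)$ for every constant vector $v$. The operator
$P(\partial)$ is a linear combination of at most $(r+1)^k$ products of at most
$k$ directional derivatives. This proves the upper bound.

For the lower bound, take $h\le d$ as in Lemma~\ref{lem:rank}, and let $n$ be
the largest sixth power with $19n^2\le h$. If $r_0(k)$ is large enough, then
\[
n\ge k,\qquad\log D\ge c\,n\log n,\qquad
\log n\ge\tfrac13\log(h+1)\ge\frac{\log r}{3k}.
\]

\emph{Choosing coordinates.}
Since $n\le h$, there are sets $I,I'\subseteq[d]$ of size $n$ such that
$\det\nabla^2P(\xi)_{I',I}$ is a nonzero polynomial in $\xi$. Its degree is at
most $(k-2)n$. Pick one of its monomials, and set to zero all variables that do
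not occur in that monomial. The polynomial remains nonzero. Thus there is a
$\xi\in\R^d$ with at most $(k-2)n$ nonzero coordinates for which
$H:=\nabla^2P(\xi)_{I',I}$ is invertible.

The sets $I$ and $I'$ and the support of $\xi$ occupy at most $kn\le n^2$
coordinates. We can therefore choose a disjoint set $K$ of at most $18n^2$
coordinates to serve as the edge variables of $n$ gadgets.

\emph{The network.}
Let $\overline M(x_K)=M^{(1)}+\dots+M^{(n)}$ be the sum of their matrices, and
define
\[
g(x):=x_I^\top\,\overline M(x_K)\,H^{-1}x_{I'},\qquad
f(x):=g(x)\sum_{j=0}^k\frac{(\xi\cdot x)^j}{j!}.
\]
By Lemma~\ref{lem:gadget}, $\size(f)=O(n^2)$.

\emph{Applying the operator.}
Let $V$ be the subspace on which all coordinates outside $K$ are zero. On $V$ we
have $\xi\cdot x=0$, so $f$ and $ge^{\xi\cdot x}$ have the same derivatives up
to order $k$ there. Hence $P(\partial)f=P(\xi+\partial)g$ on $V$.

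Expand $P(\xi+\partial)$ into monomials in $\partial$. The polynomial $g$ is a
quadratic form in $x_{I\cup I'}$, and its coefficients are homogeneous of degree
$\ell+2$ in $x_K$. A monomial therefore contributes on $V$ only if it has
exactly two derivatives in $I\cup I'$ and all its other derivatives in $K$. If
it has a derivative in $K$, its contribution has degree less than $\ell+2$. The
remaining contributions come from the second-order term
$\frac12\sum_{a,b}\nabla^2P(\xi)_{ab}\,\partial_a\partial_b$. This term maps
$x_ax_b$ to $\nabla^2P(\xi)_{ab}$, also when $a=b$. So the highest homogeneous
part of $P(\partial)f$ on $V$ is
\[
\tr\big(\overline MH^{-1}H\big)=\tr M^{(1)}+\dots+\tr M^{(n)} .
\]
The summands depend on disjoint sets of variables. By parts 2 and 3 of
Lemma~\ref{lem:nu} and by Lemma~\ref{lem:gadget},
$\nu\big(\nabla P(\partial)f\big)\ge D^n$. Lemma~\ref{lem:degree} gives
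\[
\kappa(P)\ge\frac{n\log D}{3\size(f)}\ge c\log n\ge\frac{c}{3k}\log r .
\qedhere
\]
\end{proof}

\section{Applications to Flows and to Larger Overheads}\label{sec:applications}

Several other quantities used in learning contain the trace of a Jacobian.
Continuous normalizing flows need a divergence, residual flows need a Jacobian
determinant, and Jacobian regularization needs a Frobenius norm. Diagonal
preconditioners need the diagonal of a Hessian. None of these has constant
overhead.

\begin{corollary}
For every sufficiently large $d$, there are networks $f:\R^d\to\R$ and
$\phi:\R^d\to\R^d$ of size $O(d)$ such that each of
\[
\diag\nabla^2f,\qquad\dv\phi,\qquad\det\nabla\phi,\qquad\|\nabla\phi\|_F^2
\]
has cost at least $c\,d\log d$.
\end{corollary}

\begin{proof}
Take $f$ from Theorem~\ref{thm:laplacian}. Summing the diagonal of its Hessian
is free, which proves the first bound. With the same coordinates, let
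$\phi(z,w)=(z+M(w)z,\ w)$, leaving any unused coordinates unchanged. At $z=0$,
the Jacobian of $\phi$ is block diagonal, with blocks $I+M$ and an identity
matrix. The other three quantities there equal
\[
d+\tr M,\qquad\det(I+M),\qquad d+2\tr M+\|M\|_F^2 .
\]
Since $M$ is homogeneous, the lowest nonconstant homogeneous part of each is
$\tr M$ or $2\tr M$. Apply part 3 of Lemma~\ref{lem:nu}, followed by
Lemmas~\ref{lem:gadget}, \ref{lem:degree} and~\ref{lem:minor}.
\end{proof}

We expect the true overhead of the Laplacian to be a power of $d$. We do not
prove this, but we can show that the alternative would have strong consequences.
The argument unrolls a size bound for one application of a differential operator
over several applications, as in the recursion of \citet{marwah2021} for
elliptic equations.

\begin{proposition}\label{prop:clique}
Suppose that for every $\epsilon>0$ there is a $C_\epsilon$ such that
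$\size(\Delta f)\le C_\epsilon\size(f)^{1+\epsilon}$ for all polynomials $f$.
Then for every fixed $k\ge3$, the $k$-clique polynomial
\[
\sum_{i_1,\dots,i_k\in[n]}\ \prod_{1\le a<b\le k}W^{ab}_{i_ai_b}
\]
in the entries of the $n\times n$ matrices $W^{ab}$ has size $n^{2+o(1)}$.
\end{proposition}

\begin{proof}
For each ordered pair $a\ne b$, introduce vectors $u^{ab},v^{ab}\in\R^n$. The
polynomial
\[
g=\prod_{a\in[k]}\Big(\sum_{i\in[n]}\prod_{b\ne a}u^{ab}_i\Big)\cdot
\prod_{a<b}(v^{ab})^\top W^{ab}v^{ba}
\]
has size $O(k^2n^2)$, and is linear in each of these vectors and matrices. Pick
an ordered pair $(a,b)$, substitute $u^{ab}=v^{ab}=z$, and apply $\frac12\Delta$.
Only the variables $z$ occur quadratically, so the result is the sum over
$i\in[n]$ of $g$ with both vectors set to the $i$-th standard basis vector. This
is again linear in each remaining vector and matrix.

After doing this for all $k(k-1)$ ordered pairs, the first product forces the
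indices attached to each $a$ to agree. What remains is the clique polynomial.
Each round raises the size to the power $1+\epsilon$, up to a constant factor.
The final size is therefore $O_{k,\epsilon}\big(n^{2(1+\epsilon)^{k(k-1)}}\big)$
for every $\epsilon>0$.
\end{proof}

\section{Conclusion and Future Work}

We have shown that the cheap gradient principle does not extend to Laplacians,
divergences, or full Jacobians and Hessians with respect to the input. Among
constant-coefficient operators of a fixed order, the only ones with bounded
overhead are those for which forward-mode differentiation already achieves it.
The lower bounds use no hardness assumption and place no restriction on the
depth or the constants of the algorithm.

The main remaining problem is the growth rate of the overhead, which for the
Laplacian lies between $\log d$ and $d$. Counting solutions cannot give more for
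our networks, since a polynomial of degree at most $d$ in $d$ variables has
$\nu(\nabla G)\le d^d$. Proposition~\ref{prop:clique} offers another route: a
lower bound of $n^{2+\delta}$ for any one clique polynomial would give an
overhead, measured in network size, that is polynomial in the size of the
network. It would also be useful to allow logarithms in
Definition~\ref{def:program}, and to extend Theorem~\ref{thm:approximate} to
randomized algorithms and to networks with weights of moderate magnitude.

\appendix

\section{Brief Overview of Algebraic Tools}

We use three published results, which we state here. In the first, the degree of
an affine algebraic set is the sum of the degrees of its irreducible components.
In particular, it is at least the number of isolated points.

\begin{theorem}[B\'ezout's inequality; \citealp{heintz1983};
{\citealp[Chapter~8]{burgisser1997}}]\label{thm:bezout}
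Let $V$ and $W$ be affine algebraic sets over an algebraically closed field.
Then $\deg(V\cap W)\le\deg V\cdot\deg W$. Moreover, the Zariski closure of the
image of $V$ under an affine map has degree at most $\deg V$.
\end{theorem}

\begin{theorem}[\citealp{ax1971}]\label{thm:ax}
Let $g_1,\dots,g_r$ be holomorphic functions on a connected open subset of
$\CC^d$. Suppose that no nontrivial $\Q$-linear combination of them is constant.
Then the field $\CC(g_1,\dots,g_r,e^{g_1},\dots,e^{g_r})$ has transcendence
degree at least $r+\rank(\partial g_i/\partial x_j)$ over $\CC$, where the rank
is taken over the meromorphic functions.
\end{theorem}

\begin{theorem}[\citealp{benor1983}]\label{thm:benor}
If an algebraic computation tree of depth $h$ decides membership in
$W\subseteq\R^d$, then $W$ has at most $2^{C(h+d)}$ connected components.
\end{theorem}

\section{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

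\begin{proof}
Suppose a program of cost $s$ returns $F(x)$ on a set $E\subseteq\R^d$ of
positive measure. We remove the branches, turn the exponentials into constants,
and then count solutions.

\emph{Step 1: Removing branches.}
We descend the tree while maintaining an open ball $U$ that meets $E$ in
positive measure. All inputs in $U$ will have followed the same path so far, and
all values computed on that path will be analytic on $U$.

Suppose the next step tests a value $g$, divides by $g$, or takes its square
root. If $g$ is not identically zero on $U$, then its zero set has measure zero.
The set $\{g\ne0\}$ is a countable union of balls, and we replace $U$ by one of
them that meets $E$ in positive measure. On this ball $g$ has constant sign. The
step is legal there, since it is legal on $E$. If $g$ is identically zero on
$U$, then the step cannot be a division by $g$. A test has a constant outcome,
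and a square root can be replaced by $0$.

We reach a leaf whose outputs are analytic on $U$ and agree with $F$ on a set of
positive measure. They therefore equal $F$ on $U$. Extend all values
holomorphically to a small polydisc, and write $\sin g$ and $\cos g$ as complex
linear combinations of $e^{\pm\mathrm{i}g}$. We now have a straight-line
computation of $F$ with at most $s$ steps of type (iv). All of its divisors and
square roots are nonzero functions.

\emph{Step 2: Treating exponentials as constants.}
Append free steps that compute $e^{x_1},\dots,e^{x_d}$. Let $\tau_j=e^{g_j}$,
for $j\in[m]$, be all the exponentials in the computation. Order them so that
$g_1,\dots,g_r$ is a maximal family that is $\Q$-linearly independent modulo
constants and contains $x_1,\dots,x_d$. For each $j$, some positive power of
$\tau_j$ is then a constant times a product of integer powers of
$\tau_1,\dots,\tau_r$. Hence the field $\FF:=\CC(\tau_1,\dots,\tau_m)$ is
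algebraic over $\CC(\tau_1,\dots,\tau_r)$.

Let $\KK$ be the field generated over $\CC$ by all values of the computation. By
induction on the steps, $\KK$ is algebraic over $\FF(x)$, and so over
$\CC(x,\tau_1,\dots,\tau_r)$. The Jacobian of $(g_1,\dots,g_r)$ has rank $d$.
By Theorem~\ref{thm:ax}, $\KK$ has transcendence degree at least $d+r$ over
$\CC$. It follows that $x_1,\dots,x_d,\tau_1,\dots,\tau_r$ are algebraically
independent over $\CC$. Consequently $x_1,\dots,x_d$ are algebraically
independent over the algebraic closure $\overline\FF$ of $\FF$, taken inside an
algebraic closure of $\KK$.

From here on, we regard each $\tau_j$ as a constant in $\FF$.

\emph{Step 3: Counting solutions.}
Decreasing $s$ if necessary, let $v_1,\dots,v_s\in\KK$ be the results of the
steps of type (iv). Every value of the computation is an affine form over $\FF$
in $x$ and the $v_i$ computed so far. Thus each $v_j$ satisfies one of the
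equations
\[
v_j-a_jb_j=0,\qquad v_jb_j-a_j=0,\qquad v_j^2-a_j=0,
\]
where $a_j$ and $b_j$ are affine forms in $x,v_1,\dots,v_{j-1}$. Let
$V\subseteq\overline\FF^{\,d+s}$ be the zero set of these $s$ equations. By
Theorem~\ref{thm:bezout}, $\deg V\le2^s$.

Let $Z\subseteq V$ be the irreducible variety over $\overline\FF$ with generic
point $(x,v)$. By Step 2, it has dimension $d$. The Jacobian of the equations
with respect to $v$ is triangular. Its diagonal entries are $1$, $b_j$ or
$2v_j$, and these are nonzero in $\KK$. So at a general point of $Z$, the
tangent space of $V$ has dimension at most $d$. Therefore $Z$ is an irreducible
component of $V$, and $\deg Z\le2^s$.

The outputs are affine forms in $(x,v)$. Hence the graph $\Gamma$ of $F$ over
$\overline\FF$, whose generic point is $(x,F(x))$, is the closure of an affine
image of $Z$. By Theorem~\ref{thm:bezout}, $\deg\Gamma\le2^s$.

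Now take $\alpha$ and $\beta$ as in Definition~\ref{def:nu}. If
$\beta\circ F\circ\alpha$ has a nondegenerate zero, then $\alpha$ is injective.
Its zero set over $\overline\FF$ is then isomorphic to the intersection of
$\Gamma$ with the affine subspace
\[
\{(x,u):x\in\operatorname{im}\alpha,\ \beta(u)=0\}.
\]
A nondegenerate complex zero remains nondegenerate over
$\overline\FF\supseteq\CC$, so it is an isolated point of this intersection. By
Theorem~\ref{thm:bezout}, there are at most $2^s$ such points. This proves
$\nu(F)\le2^s$.

\emph{Step 4: Gradients.}
Suppose the output is a single polynomial $G$. The partial derivatives on
$\FF(x)$, which vanish on $\FF$, extend uniquely to derivations of the algebraic
extension $\KK$. They send $G\in\R[x]$ to its usual partial derivatives, and they
obey the usual rules for products, quotients and square roots. Reverse-mode
differentiation of the straight-line computation, with the $\tau_j$ held
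constant, therefore produces $\nabla G$ in $\KK$.

Let $\bar v$ denote the adjoint of a value $v$. The reverse pass needs $\bar vb$
and $\bar va$ for a step $v=ab$. It needs $\bar v/b$ and $(\bar v/b)v$ for a
step $v=a/b$, and $\bar v/(2v)$ for a step $v=\sqrt a$. Everything else is
linear. So $\nabla G$ is computed with at most $3s$ steps of type (iv), and
Step 3 gives $\nu(\nabla G)\le2^{3s}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:approximate}}\label{app:approximate}

\begin{proof}
Let $n$ be the largest sixth power with $3n\le d$. Take $A=B_{R,S}$ from
Lemma~\ref{lem:minor}, and let $m=|R|=|S|\le n$. The inputs are $z\in\R^R$ and
$y\in\CC^S$, where each complex number is stored as two real coordinates. With
$w^t$ as in \eqref{eq:substitution} and $t=4^{-\ell}/(4n)$, define
\[
f(z,y):=\frac12\sum_{i,i'\in R}t^{-\len(\pi_i)}\,z_iz_{i'}\,
\operatorname{Re}M_{ii'}\big(w^t(y)\big).
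\]
Complex arithmetic increases the size by a constant factor, so $\size(f)=O(d)$
by Lemma~\ref{lem:gadget}. A path visits each vertex at most once. Hence $f$ is
affine in each of the coordinates $\operatorname{Re}y_v$ and
$\operatorname{Im}y_v$, and
\[
\Delta f=\sum_{i\in R}\operatorname{Re}\Big(t^{-\len(\pi_i)}
M_{ii}\big(w^t(y)\big)\Big).
\]

Let $\mathcal T$ be the torus on which $y_v=e^{\mathrm{i}\psi_v}$ for $v\in S$
and all other inputs are zero. Each $M_{ii}$ is a sum over at most $4^\ell$
paths. By Lemma~\ref{lem:shortest}, on $\mathcal T$ every path other than
$\pi_i$ contributes at most $t$ in absolute value after the rescaling. Therefore
\begin{equation}\label{eq:cosines}
\Big|\Delta f-\sum_{i\in R}\cos(A\psi)_i\Big|\le m4^\ell t\le\frac14
\qquad\text{on }\mathcal T .
\end{equation}
In particular, $|\Delta f|\le m+\frac14\le d$ on $\mathcal T$.

Suppose a tree of depth $h$ approximates $\Delta f$ within $1/2$ on
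$\mathcal T$. Build a new tree of depth $h+O(d)$ that first tests membership in
$\mathcal T$, then runs the given tree, and accepts if the output exceeds $m-1$.
Let $W\subseteq\mathcal T$ be the set it accepts. By \eqref{eq:cosines}, the
output is within $3/4$ of $\sum_i\cos(A\psi)_i$. This has two consequences.
\begin{itemize}[itemsep=0pt]
\item If $A\psi\equiv0\pmod{2\pi}$, then the output is at least $m-\frac34$, and
the point is accepted.
\item If $(A\psi)_i\equiv\pi\pmod{2\pi}$ for some $i$, then the output is at
most $m-2+\frac34$, and the point is rejected.
\end{itemize}
The map $\psi\mapsto A\psi$ is a covering of the torus with $D$ sheets. The
preimage of the open cube $(-\pi,\pi)^m$ thus has $D$ connected components, and
each contains one solution of $A\psi\equiv0$. The set $W$ lies inside this
preimage and meets every component. So $W$ has at least $D$ components.
Theorem~\ref{thm:benor} and Lemma~\ref{lem:minor} give
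\[
h\ge c\log D-Cd\ge c'\,d\log d
\]
for an absolute constant $c'>0$ and all sufficiently large $d$.
\end{proof}

\end{document}
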